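\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\Z}{\mathbb Z}
\newcommand{\cR}{\mathcal R}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\Par}{\mathcal P}
\newcommand{\sech}{\operatorname{sech}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\lc}{\log\cosh}
\newcommand{\gibbs}[1]{\langle #1\rangle}
\newcommand{\ind}{\mathbf 1}
\newcommand{\dd}{\mathrm d}

\title{The shape of the ferromagnetic phase\\below the Nishimori line}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We prove that below the Nishimori line the ferromagnetic phase of the iid $\pm J$ Ising model on
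a planar periodic graph can have essentially any shape. Given two disjoint compact sets below the
line in the plane of disorder and temperature, we construct a planar $\Z^2$-periodic graph that is
ferromagnetic on the first set and has a unique Gibbs state on the second. Order can therefore be
lost and regained any number of times, both on cooling and on adding antiferromagnetic bonds. All
disorder strengths less than $1/2$ are allowed. The maximum degree depends only on the largest
disorder strength, and it is four when that strength is at most $10^{-4}$. This extends Pei's
example of one reentrance at one disorder strength. For the fully connected $p$-spin glass with
$p\ge3$, where Pei proved reentrance by comparing two temperatures, we determine the boundary near
the triple point. It consists of two analytic arcs of first-order transitions, and its curvature
is the one predicted by Nishimori. We show that the curvature coefficient is positive for every
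real $p>2$, which answers a question of Nishimori. No proof is computer-assisted.
\end{abstract}

\section{Introduction}

\subsection{The question}

Give the edges of a graph independent couplings $J_e=\pm1$, negative with probability $\rho<1/2$.
The Nishimori inverse temperature $\beta_N(\rho)$ is defined by $\tanh\beta_N=1-2\rho$. By the gauge
inequality~\cite{N81}, ferromagnetic order at any temperature forces order at $\beta_N(\rho)$. The
inequality gives no information in the other direction. Nishimori argued that the ferromagnetic
boundary is vertical below the multicritical point, so that order at $\beta_N$ survives
cooling~\cite{N86}.

Pei~\cite{Pei} proved that the boundary is indeed vertical in the Sherrington--Kirkpatrick (SK)
model, and that in two other settings it is reentrant: cooling destroys order. The first is one
decorated square lattice at $\rho=9/10000$~\cite[Theorem~1.3]{Pei}. The second is the fully
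connected $p$-spin glass near its triple point, where one ordered and one colder disordered
temperature are exhibited at each bias~\cite[Theorem~1.2]{Pei}. Both reentrance proofs are
computer-assisted.

These theorems show that the boundary can bend, but they do not describe its shape. Must order,
once lost on cooling, stay lost? Must it stay lost when more antiferromagnetic bonds are added? In
the $p$-spin models, is there a boundary curve, and is it the one given by the replica method?

\subsection{Main results}

The first two questions have negative answers, in a strong sense.

\begin{theorem}[Every shape occurs; informal version of Theorem~\ref{thm:lat}]\label{thm:intro-lat}
Fix $\bar\rho<1/2$, and let $\cA$ and $\cB$ be disjoint compact subsets of
$\{(\rho,\beta):0<\rho\le\bar\rho,\ \beta>\beta_N(\rho)\}$. There is a planar $\Z^2$-periodic graph
on which the iid $\pm J$ model is ferromagnetic at every point of $\cA$ and on the Nishimori line
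up to $\bar\rho$, and has a unique Gibbs state at every point of $\cB$. The maximum degree is bounded
in terms of $\bar\rho$ alone, and equals four if $\bar\rho\le10^{-4}$.
\end{theorem}

Take for $\cA$ and $\cB$ alternating small discs along a line of constant $\rho$. This gives any
number of reentrances on cooling, at any disorder strength. Discs along a line of constant $\beta$
give a model in which raising the density of antiferromagnetic bonds repeatedly restores
ferromagnetism. A disc and a surrounding annulus give a ferromagnetic island or a paramagnetic hole.
The set $\cB$ may also extend to zero temperature.

The third question has a positive answer near the triple point. Let the couplings of the $p$-subsets
of $\{1,\dots,N\}$ be independent Gaussians with mean $j_0\,p!/N^{p-1}$ and variance $p!/(2N^{p-1})$.
The triple point $M$ lies at an inverse temperature $\beta_1$ and at the bias $j_M=\beta_1/2$.

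\begin{theorem}[$p$-spin: the boundary and its curvature; informal version of
Theorems~\ref{thm:sign} and~\ref{thm:curve}]\label{thm:intro-p}
Let $p\ge3$ be an integer. At every temperature the magnetization jumps from zero at a critical
bias $j_c(\beta)$. On each side of $\beta_1$ the function $j_c$ is analytic near $\beta_1$, and
\[
j_c(\beta_1\pm b)=j_M+K_\pm b^2+O(b^3)\qquad(b\downarrow0),
\]
with explicit constants $K_->K_+>0$. The constant $K_+$ is Nishimori's replica value, and its
defining formula is positive for every real $p>2$.
\end{theorem}

At the bias $j_M+\delta$, order is thus lost on cooling at $\beta_1+(\delta/K_+)^{1/2}+O(\delta)$.
Pei's theorem gives order at $\beta_1+2\delta$ and its absence at $\beta_1+(2\delta/K_+)^{1/2}$.

\paragraph{Scope.} The graphs of Theorem~\ref{thm:intro-lat} depend on $\cA$ and $\cB$ and have very
large unit cells. The theorem says nothing about $\Z^d$ or about the particular graph of~\cite{Pei},
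and at $\rho=9/10000$ it uses a degree larger than four. Theorem~\ref{thm:intro-p} settles the sign
question among the open problems of~\cite[Section~10]{Pei}. It settles the curvature problem there
within a temperature window that does not depend on $\delta$. That problem also asks for the
absence of order at all temperatures below the window, which we do not prove. We add nothing on the
SK model, whose small-field behaviour is determined in~\cite{Pei2}.

\subsection{Relation to earlier work}

\paragraph{Decorated lattices.} Fradkin and Eggarter constructed Ising models with arbitrarily
many phase transitions from competing paths of different lengths~\cite{FE}. There the sign of each
bond is chosen by hand. Here only the graph can be chosen, and all its edges have the same law.
Failures of monotonicity for spin-glass correlations in finite systems appear in~\cite{CUV}. The
closest result is~\cite[Theorem~9.1]{Pei}. From it we take the reduction to iid effective couplings
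on $\Z^2$, the use of the criteria of Horiguchi--Morita~\cite{HM} and Newman~\cite{Newman}, and the
chain of units in which a side branch may cancel a direct edge. What we add is a side branch that
acts on a prescribed set of parameters only.

Several ideas in its construction are classical. Amplification along a tree is the mechanism of the
Kesten--Stigum threshold and of the Bethe-lattice spin glass~\cite{CCST,EKPS}. Sharpening a response
by composing networks goes back to Moore and Shannon~\cite{MS}. The covering argument in
Proposition~\ref{prop:switch} is that of the lattice form of the Stone--Weierstrass theorem.

\paragraph{The $p$-spin models.} Zdeborov\'a and Krzakala noticed the bending numerically for
$p=3$~\cite{ZK}. Nishimori computed the curvature by replicas and expressed it through a difference
$C_{\rm SG}-C_{\rm FM}$ of specific heats~\cite{N26}. He found it positive numerically and in the
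limits $p\downarrow2$ and $p\to\infty$, and left the general case open. Pei proved positivity for
integer $p$ with interval arithmetic. Pei also proved the second-order expansion of the spin-glass
free energy and an upper bound on the ferromagnetic one, and we rely on both. We add the matching
lower bound and a short proof of the sign for all real $p>2$. For the Potts gauge glass with an
integer number $q>4$ of states, Nishimori has recently proved the analogous sign analytically, under
a nondegeneracy condition and within replica theory~\cite{NPotts}. His argument may share its
mechanism with ours; we claim only the $p$-spin statement as new.

\subsection{How the proofs go}

\paragraph{Prescribed phase diagrams.} A long series chain of copies of a graph has an exponentially
weak effective coupling. A ternary tree of such chains multiplies its variance by an exponentially
large factor, so the combination turns on at a sharp threshold. Below the Nishimori line the
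threshold can be placed so that the coupling is large while its sign is still almost a fair coin.
We call such an element a switch. Placed in parallel with a reliable bond, a switch that is on
cancels the bond with a probability bounded below. This acts as a negation. Series and parallel
composition act as conjunction and disjunction, and by compactness these operations produce a switch
that is on throughout $\cB$ and off throughout $\cA$. A final negation gives the lattice.

\paragraph{The boundary curve.} The replica-symmetric ferromagnetic solution satisfies the Parisi
optimality condition strictly at $M$, so it is exact nearby. The boundary is then the locus where
two analytic functions agree. For the sign, we write $C_{\rm SG}-C_{\rm FM}$ as a positive multiple of
the determinant of the covariance matrix of $\lc h$ and $h\tanh h$, for a Gaussian variable $h$.

\subsection{Organization}

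Section~\ref{sec:lat} proves Theorem~\ref{thm:intro-lat} and Section~\ref{sec:p} proves
Theorem~\ref{thm:intro-p}. They can be read independently and have separate notation.
Section~\ref{sec:disc} lists open problems.

\section{Prescribed phase diagrams on decorated square lattices}\label{sec:lat}

\subsection{The model and the result}

Fix $\bar\rho\in(0,1/2)$, write $\vartheta=1-2\rho$, and put
\[
\cR=\{z=(\rho,\beta):0<\rho\le\bar\rho,\ \beta_N(\rho)<\beta<\infty\}.
\]
Neighbourhoods are taken in $\cR$. A \emph{two-terminal graph} is a finite multigraph with two marked
vertices, its poles. We write $G\cdot G'$ and $G\parallel G'$ for series and parallel composition,
$G^i$ for $i$ copies in series, and $e$ for a single edge. Different copies carry independent
couplings. Let $\Z^2[H]$ be $\Z^2$ with each bond replaced by a copy of $H$, in a
translation-invariant way. It is planar when $H$ is series--parallel.

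The spins have Gibbs weight $\exp(\beta\sum_{uv}J_{uv}\sigma_u\sigma_v)$. We call $z$
\emph{ferromagnetic} if almost surely there are at least two Gibbs states, and there are Gibbs
states, exchanged by the spin flip, in which the spin at the origin has means $\pm Y(J)$ with $\E Y>0$.

\begin{theorem}\label{thm:lat}
There is $\Delta=\Delta(\bar\rho)$, with $\Delta=4$ if $\bar\rho\le10^{-4}$, for which the following
holds. Let $\cA\subset\cR$ be compact. Let $\cB\subset\cR\setminus\cA$ be a compact set, or the union
of a compact set and a half-strip $[\rho_0,\bar\rho]\times[\beta_0,\infty)$. Then there is a
series--parallel graph $H$ such that $\Z^2[H]$ has maximum degree at most $\Delta$ and
\begin{enumerate}
\item[\textup{(a)}] every point of $\cA$, and every point $(\rho,\beta_N(\rho))$ with
$0<\rho\le\bar\rho$, is ferromagnetic;
\item[\textup{(b)}] at every point of $\cB$ the Gibbs state is almost surely unique.
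\end{enumerate}
\end{theorem}

Summing over the interior spins of a two-terminal graph $G$ leaves a weight proportional to
$e^{K_G\sigma\sigma'}$ on the pole spins. Put $t_G=\tanh K_G$ and $t\oplus t'=(t+t')/(1+tt')$. Then
$t_{G\cdot G'}=t_Gt_{G'}$ and $t_{G\parallel G'}=t_G\oplus t_{G'}$. The series law gives
\begin{equation}\label{eq:series}
|K_{G\cdot G'}|\le\min(|K_G|,|K_{G'}|),\qquad e^{-2|K_{G\cdot G'}|}\le e^{-2|K_G|}+e^{-2|K_{G'}|}.
\end{equation}

\begin{proposition}[Known criteria]\label{prop:criteria}
Let $H$ be a two-terminal graph and fix $(\rho,\beta)$.
\begin{enumerate}
\item[\textup{(O)}] If $\E e^{-2sK_H}<(9+3\sqrt2)^{-1/2}=0.2747\ldots$ for some $s\in[0,1]$, then the
point is ferromagnetic on $\Z^2[H]$.
\item[\textup{(U)}] If $\E(1-e^{-2|K_H|})\le1/2$, then the Gibbs state is almost surely unique. In
particular this holds if $\E|t_H|\le1/3$.
\end{enumerate}
\end{proposition}

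These are the criteria of~\cite{HM} and~\cite{Newman} in the form of~\cite[Lemma~9.4,
Proposition~9.6 and Corollary~9.8]{Pei}, whose proofs use no property of $H$. The last sentence is
Jensen's inequality, since $1-e^{-2|K|}=2|t|/(1+|t|)$.

Let $t_G^N$ be the value of $t_G$ at $\beta_N(\rho)$ with the same couplings, and put
\[
q_G=\E t_G^2,\qquad b_G=\E(t_G^N)^2 .
\]
Both are continuous in $z$ and multiplicative under series composition. The next lemma collects
standard consequences of gauge symmetry; for (ii) compare~\cite{Kitatani,EKPS}.

\begin{lemma}\label{lem:gauge}
\textup{(i)} $\E\phi(t_G)=\E[\phi(t_G)t_G^N]$ for every odd function $\phi$.
\textup{(ii)} $b_G\le b_{G\parallel G'}\le b_G+b_{G'}$.
\textup{(iii)} At $\beta=\beta_N(\rho)$, $1-b_G\le\E e^{-K_G}\le(1-b_G)^{1/2}$.
\end{lemma}

\begin{proof}
The probability of $J$ is proportional to $\exp(\beta_N\sum J_{uv})$. The substitution
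$J_{uv}\mapsto J_{uv}\tau_u\tau_v$ multiplies $\phi(t_G)$ and $t_G^N$ by the product of $\tau$ at the
two poles. Averaging over $\tau$ turns both sides of (i) into the same multiple of
$\sum_JZ_{\beta_N}(J)\,t^N_G\,\phi(t_G)$, where $Z_{\beta_N}$ is the partition function of $G$.

At $\beta_N$, (i) says that given $|t_G|=a$ the sign of $t_G$ has mean $a$. Hence $b_G=\E t^N_G$ and
$\E e^{-K_G}=\E(1-t_G^2)^{1/2}$, which gives (iii). Given the magnitudes $a,a'$, the mean of
$t_G^N\oplus t_{G'}^N$ is $(a^2+a'^2-2a^2a'^2)/(1-a^2a'^2)$. This lies in $[a^2,a^2+a'^2]$, which gives (ii).
\end{proof}

\subsection{Links and gadgets}

The \emph{link} $L$ consists of $n$ parallel edges. Thus $|K_L|=\beta X$, where $X$ is the absolute
value of the sum of its couplings. For degree four, $L$ is a single edge.

\begin{lemma}[Choice of the link]\label{lem:link}
There are $n,n'\ge1$ and $c\in(0,1]$ depending only on $\bar\rho$, with $(n,n',c)=(1,2,1)$ if
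$\bar\rho\le10^{-4}$, such that $k:=90/c$ is an integer and, with $\bar k:=2k+2$, the following hold on $\cR$.
\begin{enumerate}
\item[\textup{(L1)}] $\bar k(1-b_L)\le0.0728$. In particular $1-c/2000\le b_L<q_L<1$.
\item[\textup{(L2)}] $\E\exp(-2sK_{L^{\bar k}})\le0.27$ for some $s=s(z)\in[0,1]$.
\item[\textup{(L3)}] There are $0<x_-\le x_+\le n$, continuous in $\rho$, such that for independent
copies $X_i$ of $X$,
\[
\Pp(X\ge x_-)\ge0.999,\qquad e^{2\beta(2x_--x_+)}\ge9999,\qquad
\Pp\bigl(X_1=X_2\le\min(X_3,x_+)\bigr)\ge c .
\]
\item[\textup{(L4)}] A sum of $n'$ independent fair signs exceeds $n$ in absolute value with
probability at least $1/4$.
\end{enumerate}
\end{lemma}

\begin{proof}
The inequality $b_L<q_L$ holds because $\beta>\beta_N$. Let $\bar\rho\le10^{-4}$. Then $\bar k=182$
and $1-b_L\le4\rho$, which gives (L1). Items (L3) and (L4) hold with $x_\pm=1$. The coupling of
$L^{\bar k}$ has a deterministic magnitude $\kappa$, and its sign has mean
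$\vartheta^{\bar k}=:\tanh\kappa_N$ with $\kappa_N<\kappa$. For $s=\kappa_N/(2\kappa)$ the expectation
in (L2) is $\sech\kappa_N=(1-b_L^{\bar k})^{1/2}\le\sqrt{0.0728}<0.27$.

For larger $\bar\rho$ take $n$ large, $n'=n^2$ and $c=1/(16n)$, so that $\bar k=O(n)$. Put
$v=2\sqrt{\bar\rho(1-\bar\rho)}<1$. For $s=\beta_N/(2\beta)$ we have
$\E e^{-2sK_L}=(\E e^{-\beta_NJ})^n\le v^n$. With Lemma~\ref{lem:gauge}(iii) this gives (L1).
A series chain with couplings $K_i$ has $e^{-2sK}\le\sum_ie^{-2sK_i}$. Indeed, for $K>0$ use the
second inequality in~\eqref{eq:series}, and for $K\le0$ apply the first to a factor with $K_i\le0$.
So the expectation in (L2) is at most $\bar kv^n$.

Take $x_-=0.9\,\vartheta n$ and $x_+=\min(n,1.1\,\vartheta n)$. The first two parts of (L3) hold for
large $n$, by Chebyshev's inequality and because $\vartheta$ and $\beta$ are bounded away from zero.
Likewise a median $x_0$ of $X$ is at most $x_+$. By Cauchy--Schwarz the last probability in (L3) is at least
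$\frac12\sum_{x\le x_0}\Pp(X=x)^2\ge1/(8(n+1))\ge c$. The central limit theorem gives (L4).
\end{proof}

Put $d=c/80$. A \emph{gadget} is a series--parallel graph whose poles have degree at most $n$ and whose
other vertices have degree at most $4n$. A gadget has $|K|\le n\beta$. Hence, for $z$ in a compact
set, the variables $t_G$ of all gadgets lie in one compact subinterval of $(-1,1)$. Gadgets are
closed under series composition, under $(G,G')\mapsto L\cdot(G\parallel G')\cdot L$, and under the
\emph{amplifier}
\[
TG=L\cdot(G\parallel G\parallel G)\cdot L .
\]

\subsection{Switches with a sharp threshold}

\begin{lemma}[One level of the amplifier]\label{lem:level}
For every gadget $G$, $b_{TG}\le3b_L^2b_G$ and $\E|t_{TG}|\le3\E|t_G|$. For compact $Z\subset\cR$
there is $C$, independent of $G$, such that on $Z$
\[
|q_{TG}-3q_L^2q_G|\le Cq_G(q_G+b_G),\qquad q_{TG}\ge q_L^2q_G\bigl(\tfrac14-Cb_G\bigr).
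\]
\end{lemma}

\begin{proof}
The first two bounds follow from Lemma~\ref{lem:gauge}(ii) and $|t\oplus t'|\le|t|+|t'|$. We have
$q_{TG}=q_L^2\,\E f(t_1,t_2,t_3)$, where $f=(t_1\oplus t_2\oplus t_3)^2$ and the $t_i$ are independent
copies of $t_G$. Since $f$ is invariant under the simultaneous change of all signs,
$f=f_0+f_{12}+f_{13}+f_{23}$. Here $f_0$ is even in each variable, and $f_{ij}$ is odd in $t_i$ and in
$t_j$ and even in the third variable.

On a compact cube in $(-1,1)^3$, smoothness gives $|f_{ij}|\le C|t_it_j|$. Lemma~\ref{lem:gauge}(i),
applied to copy $i$ and then to copy $j$, gives
\[
|\E f_{ij}|=|\E f_{ij}\,t_i^Nt_j^N|\le C\bigl(\E|t_Gt_G^N|\bigr)^2\le Cq_Gb_G .
\]
The function $f_0-\sum t_i^2$ is a smooth function of $(t_1^2,t_2^2,t_3^2)$ that vanishes on the three
axes. It is therefore $O(\sum_{i<j}t_i^2t_j^2)$, and $\E f_0=3q_G+O(q_G^2)$. Finally $f_0$ is the
average of $f$ over the eight sign patterns, two of which align all three terms. So $f_0\ge t_1^2/4$.
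\end{proof}

A \emph{switch} is a sequence $S=(S_i)_{i\ge1}$ of gadgets. On a compact set $Z\subset\cR$ we call it
\begin{itemize}
\item \emph{off} if $\sup_Zq_{S_i}\to0$, and \emph{on} if $\liminf_i\inf_Zq_{S_i}>0$;
\item \emph{blind} if $\sup_Zb_{S_i}\to0$;
\item \emph{fair} if $\sup_Z|\E\phi(t_{S_i})|\to0$ for every continuous odd $\phi$ on $[-1,1]$.
\end{itemize}
A switch that is off is fair, and so is a blind one, by Lemma~\ref{lem:gauge}(i). We say that a
property holds \emph{near} $z$ if it holds on a compact neighbourhood of $z$. Operations on switches
are performed term by term.

\begin{lemma}[Threshold]\label{lem:threshold}
Let $G$ be a gadget, $r>0$ and $S_i=T^{\lfloor ri\rfloor}(G^i)$. Put
\[
\mathsf Q=q_G(3q_L^2)^r,\qquad\mathsf B=b_G(3b_L^2)^r .
\]
\begin{enumerate}
\item[\textup{(a)}] If $\mathsf B(z)<1$, then $S$ is blind near $z$. In that case $S$ is on near $z$ if
$\mathsf Q(z)>1$, and off near $z$ if $\mathsf Q(z)<1$.
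\item[\textup{(b)}] If $3^r\E|t_G|<1$ at $z$, then $S$ is off near $z$.
\end{enumerate}
\end{lemma}

\begin{proof}
The strict inequalities persist on a compact neighbourhood $Z$ of $z$. Part (b) follows from
$\E|t_{S_i}|\le(3^r\E|t_G|)^i$.

For (a), let $q_j,b_j$ be the moments of $T^j(G^i)$ for $0\le j\le ri$. By Lemma~\ref{lem:level},
$b_j\le\mathsf B^i\to0$ uniformly in $j$ and on $Z$. Choose $\eta\in(0,1/2)$ so small that
$(1\pm\eta)^r\mathsf Q$ stays strictly on the same side of $1$ as $\mathsf Q$ on $Z$. Put
$\gamma_\pm=3q_L^2(1\pm\eta)>1$. By Lemma~\ref{lem:level} there is $\delta>0$ such that for large $i$
\[
\gamma_-q_j\le q_{j+1}\le\gamma_+q_j\ \text{ if }q_j\le\delta,\qquad q_{j+1}\ge q_j/5\ \text{ always}.
\]
If $\mathsf Q>1$, induction gives $q_j\ge\min(\delta/5,\,q_G^i\gamma_-^j)$, and at
$j=\lfloor ri\rfloor$ the second term tends to infinity uniformly. If $\mathsf Q<1$, then
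$q_G^i\gamma_+^j\le((1+\eta)^r\mathsf Q)^i\to0$ for all $j\le ri$. So for large $i$, induction gives
$q_j\le q_G^i\gamma_+^j$.
\end{proof}

We will reduce statements about fair switches to exactly symmetric laws as follows. Let $S$ be fair
on $Z$, and let $z_i\to z$ in $Z$ along a subsequence. Along a further subsequence the law of
$t_{S_i}$ at $z_i$ converges to a symmetric law with compact support in $(-1,1)$. Consider a fixed
series--parallel arrangement of links and of finitely many copies of such switches. Its variable $t$
is a continuous function of those of its parts, so its law converges to the law computed at $z$
from the symmetric limits. We call this \emph{passing to a symmetric limit}.

\subsection{Cancellation}

A switch that is on may still be weak. We show that a bounded number of further levels makes it
strong enough to cancel a link.

\begin{lemma}\label{lem:cancel}
Let $U=L\parallel(L\cdot D\cdot L)$, where $D$ stands for an independent random coupling $K_D$ with a
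symmetric law. Then $\E|t_U|\le1-\frac c4\,\Pp(|K_D|\ge\beta x_+)$.
\end{lemma}

\begin{proof}
Let $X_1$ belong to the direct link and $X_2,X_3$ to the other two. Suppose that
$X_1=X_2\le\min(X_3,x_+)$ and $|K_D|\ge\beta x_+$. By~\eqref{eq:series}, the coupling of
$L\cdot D\cdot L$ then has magnitude in $[\beta X_1-\frac12\log3,\ \beta X_1]$. For at least one of the
two equally likely signs of $K_D$ we get $|K_U|\le\frac12\log3$, that is, $|t_U|\le\frac12$. Now use (L3).
\end{proof}

\begin{proposition}[A fair switch cancels a link]\label{prop:boost}
Let $S$ be on and fair on a compact set $Z$. There is $j\ge1$ such that, for all large $i$, the graph
$U=L\parallel T^jS_i$ satisfies $\E|t_U|\le1-d$ on $Z$.
\end{proposition}

\begin{proof}
Let $a=\liminf_i\inf_Zq_{S_i}>0$. We find one $j$ such that, for every $z\in Z$ and every symmetric
input $t$ with $\E t^2\ge a$ in place of $t_{S_i}$, one has $\E|t_U|\le1-0.0135\,c$. Since
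$d=0.0125\,c$, the proposition follows by passing to a symmetric limit along any sequence of
counterexamples.

Put $\theta=\tanh(\beta x_-)$. By (L3), $\theta$ ranges over a compact subset of $[0.9998,1)$. Say that a
symmetric variable $t$ has \emph{type} $(y,\pi)$ if $\Pp(|t|\ge y)\ge\pi$. The input has type
$(\sqrt{a/2},a/2)$. Let $t_1,t_2,t_3$ be independent copies of a variable of type $(y,\pi)$, put
$u=t_1\oplus t_2\oplus t_3$, and condition on the three magnitudes. With probability at least $1/2$ the
two smaller terms together do not oppose the largest. With probability at least $1/4$ no two terms
oppose each other. Hence
\begin{equation}\label{eq:types}
\Pp(|u|\ge y)\ge\tfrac12\bigl(1-(1-\pi)^3\bigr),\qquad
\Pp(|u|\ge y\oplus y)\ge\tfrac14(3\pi^2-2\pi^3).
\end{equation}
Both links of the amplifier have $|t|\ge\theta$ with probability at least $0.998$. So one level of the
amplifier gives a symmetric variable that has both of the types
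\[
\bigl(\theta^2y,\ g(\pi)\bigr),\qquad\bigl(\theta^2(y\oplus y),\ 0.2495\,(3\pi^2-2\pi^3)\bigr),
\qquad\text{where }g(\pi)=0.499\bigl(1-(1-\pi)^3\bigr).
\]
The function $g$ increases and $g(\pi)\ge1.09\,\pi$ on $[0,0.3]$. After a fixed number of levels, the
first rule therefore gives a type $(y_0,0.3)$ with $y_0>0$ independent of $z$ and of the input.

Starting from a type $(y,0.3)$, apply the second rule once and the first rule seven times. The
probabilities are successively at least
\[
0.0538,\quad0.076,\quad0.105,\quad0.141,\quad0.182,\quad0.225,\quad0.266,\quad0.301 .
\]
Eight levels thus give the type $(\psi(y),0.3)$, where $\psi(y)=2\theta^{16}y/(1+y^2)$. The map $\psi$
increases on $[0,1]$, and for $0<y\le\theta^{17}$
\[
\psi(y)/y\ge2\theta^{16}/(1+\theta^{34})>1 .
\]
The last inequality holds because $2\theta^{16}-1-\theta^{34}$ vanishes at $1$ and decreases when
$\theta^{18}>16/17$. It is uniform on $Z$. So after a fixed number $j-1$ of levels the type is
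$(\theta^{17},0.3)$.

Write $\theta^{17}=\tanh\kappa$. By~\eqref{eq:series} and (L3),
$e^{-4\kappa}\le289\,e^{-4\beta x_-}\le e^{-2\beta x_+}$, so $2\kappa\ge\beta x_+$. Level $j$ has the form
$L\cdot D\cdot L$, where $D$ consists of three copies of level $j-1$ in parallel. The second bound
in~\eqref{eq:types} gives $\Pp(|K_D|\ge\beta x_+)\ge0.054$. Lemma~\ref{lem:cancel} completes the proof.
\end{proof}

\subsection{Switches on prescribed sets}

\begin{lemma}[Separation of points]\label{lem:separate}
For distinct $z,z'\in\cR$ there is a switch that is on and blind near $z$, and off near $z'$.
\end{lemma}

\begin{proof}
On $[0.999,1)$ put $R(x)=\log(1/x)/\log(3x^2)$. This function is positive, strictly decreasing and at
most $1-x$. Moreover $x(3x^2)^r-1$ has the sign of $r-R(x)$.

Fix a gadget $D$ such that $q_D(z)$ and $q_D(z')$ are positive and different. If the two temperatures
differ, take $D=e$. Otherwise take $D=e\cdot(e^2\parallel e^2)\cdot e$, for which $q_D$ is a positive
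function of $\beta$ times $1+\vartheta^4$.

\emph{Case 1: $q_L(z)>q_L(z')$.} Take $G=L$, and choose $r>R(q_L(z))$ smaller than both $R(b_L(z))$ and
$R(q_L(z'))$. This is possible because $b_L<q_L$. Then $\mathsf B(z)<1<\mathsf Q(z)$ and
$\mathsf B(z')<\mathsf Q(z')<1$. Apply Lemma~\ref{lem:threshold}(a).

\emph{Case 2: $q_L(z)=q_L(z')=:x$ and $q_D(z)>q_D(z')$.} Take $G=D\cdot L^a$ for an integer $a$, and
choose $r>0$ with
\[
q_D(z)\,x^a(3x^2)^r>1>q_D(z')\,x^a(3x^2)^r .
\]
At both points $\mathsf B\le b_L^a(3x^2)^r<(b_L/x)^a/q_D(z')$, which is less than $1$ for large $a$.
Apply Lemma~\ref{lem:threshold}(a).

In both cases the switch is blind near $z'$ as well as near $z$.

\emph{Case 3: neither case applies.} Then one of them applies with $z$ and $z'$ exchanged. This gives a
switch $S$ that is on near $z'$, off near $z$, and blind near both. Take $j$ from
Proposition~\ref{prop:boost} with $Z=\{z'\}$, and put $G_i=L\cdot(L\parallel T^jS_i)\cdot L$. For large
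$i$ we have $\E|t_{G_i}|\le1-d$ at $z'$. At $z$ the switch $T^jS$ is off and blind, so
$q_{G_i}\to q_L^3$ and $b_{G_i}\to b_L^3$ there. Choose
\[
3R(q_L(z))<r<3R(b_L(z)),
\]
and let $G=G_i$ for one large $i$. Then $\mathsf B(z)<1<\mathsf Q(z)$. By (L1), $r\le3c/2000$, and hence
$3^r(1-d)<1$. Apply Lemma~\ref{lem:threshold}(a) at $z$ and Lemma~\ref{lem:threshold}(b) at $z'$.
\end{proof}

The restriction to $\beta>\beta_N(\rho)$ enters here through $b_L<q_L$. On the Nishimori line no switch
can be both on and blind.

\begin{proposition}[Separation of sets]\label{prop:switch}
For disjoint compact $\cA,\cB\subset\cR$ there is a switch that is off on $\cA$, and on and fair on $\cB$.
\end{proposition}

\begin{proof}
Enlarging $\cB$ if necessary, we may assume that it is nonempty. Let $Z=\cA\cup\cB$ and fix $z\in\cB$.
By Lemma~\ref{lem:separate}, some switch $F$ is on and blind on a compact neighbourhood $W$ of $z$
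disjoint from $\cA$. For each $z'$ in the compact set $Z\setminus\operatorname{int}W$, the lemma gives a
switch that is on near $z$ and off near $z'$. Choose finitely many whose off-neighbourhoods cover that
set, and let $S^z$ be their series composition with $F$. The moments $q$ and $b$ are multiplicative and
at most $1$. So $S^z$ is on near $z$, blind on $W$, and off on $Z\setminus\operatorname{int}W$. In
particular it is off on $\cA$ and fair on all of $Z$.

Now let $S$ and $S'$ be fair on $Z$ and off on $\cA$. Passing to symmetric limits shows that the same is
true of $L\cdot(S\parallel S')\cdot L$. This switch is also on wherever $S$ or $S'$ is on, because
independent symmetric variables satisfy $\E(t\oplus t')^2\ge\frac12\max(\E t^2,\E t'^2)$. Cover $\cB$ by
the on-neighbourhoods of finitely many $S^z$, and combine these switches two at a time.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lat}}

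We choose two side branches $W_1,W_2$, series--parallel graphs with pole degree $n$, and put
\[
H=L\cdot(L\parallel W_1)^k\cdot(L\parallel W_2)^k\cdot L .
\]
Deleting the side branches leaves $L^{\bar k}$.

\paragraph{The Nishimori line.} For any side branches, Lemma~\ref{lem:gauge}(ii) and (L1) give
$b_H\ge b_L^{\bar k}\ge1-0.0728$. By Lemma~\ref{lem:gauge}(iii), $\E e^{-K_H}<0.27$ at $\beta_N(\rho)$ for every
$\rho\le\bar\rho$. So (O) applies with $s=1/2$.

\paragraph{The set $\cA$.} On $\cA$ the couplings of the links and side branches are bounded, and
$e^{-2sK_H}$ is a uniformly continuous function of them and of $s\in[0,1]$. Hence there is $\eta>0$ with
the following property. If
\begin{equation}\label{eq:small}
\E|t_{W_1}|\le\eta\quad\text{and}\quad\E|t_{W_2}|\le\eta\qquad\text{on }\cA,
\end{equation}
then $\E e^{-2sK_H}$ is within $0.004$ of its value for $L^{\bar k}$. By (L2) and (O), every point of $\cA$ is
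then ferromagnetic.

\paragraph{Very low temperatures.} By enlarging $\cB$ we may assume that it includes a half-strip
$[\rho_0,\bar\rho]\times[\beta_0,\infty)$. As in the unit of~\cite{Pei}, let $W_1=L\cdot D\cdot L$, where $D$
consists of $n'$ parallel paths of $\ell$ edges. Each path has $|t|=\tanh^\ell\beta$, so $W_1$
satisfies~\eqref{eq:small} for large $\ell$. The signs of the paths are independent with mean
$\vartheta^\ell$. Fix $\ell$ so large that, in addition, their joint law is within $c/20$ of the uniform law in
total variation for all $\rho\ge\rho_0$.

By~\eqref{eq:series}, each path has $|K|\ge\beta-\frac12\log\ell$. If
$\beta\ge\beta_*:=\frac{n+1}2\log\ell$ and the sum of the signs exceeds $n$ in absolute value, then
$|K_D|\ge n\beta\ge\beta x_+$. By (L4) and Lemma~\ref{lem:cancel},
\[
\E|t_{L\parallel W_1}|\le1-\frac c{16}+\frac c{20}=1-d
\]
at every point of the half-strip with $\beta\ge\beta_*$.

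\paragraph{The rest of $\cB$.} The remaining points lie in a compact set $\cB'\subset\cB$. Take $S$ from
Proposition~\ref{prop:switch} for $(\cA,\cB')$, and $j$ from Proposition~\ref{prop:boost} for $Z=\cB'$. For
large $i$, the branch $W_2=T^jS_i$ satisfies~\eqref{eq:small}, and $\E|t_{L\parallel W_2}|\le1-d$ on $\cB'$.

At every point of $\cB$ we now have $\E|t_H|\le(1-d)^k\le e^{-9/8}<1/3$, so (U) applies. The vertices of
$\Z^2$ and the junctions between units have degree at most $4n$. The branch $W_2$ is a gadget, and the
degrees inside $W_1$ are at most $n+n'$. Thus $\Delta=\max(4n,n+n')$ works, and this equals $4$ when
$\bar\rho\le10^{-4}$.\qed

\section{The \texorpdfstring{$p$}{p}-spin boundary near the triple point}\label{sec:p}

\subsection{The triple point}

The Gibbs weight is $\exp(\beta\sum_IJ_I\prod_{i\in I}\sigma_i)$, with the couplings of the introduction,
and $m=N^{-1}\sum_i\sigma_i$. The mean of the exponent is $N\beta j_0m^p+O(1)$, uniformly in $\sigma$. Its
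centred part has covariance $N\xi+O(1)$ as a function of the overlap, where
$\xi(q)=\xi_\beta(q)=\beta^2q^p/2$. Let $F^0(\beta,h)$ be the limit of $N^{-1}\E\log Z$ for the centred part
with the field term $hNm$. It is even and convex in $h$.

For a probability measure $\nu$ on $[0,1]$ with distribution function $\alpha$, let $u$ solve
$\partial_su+\frac12\xi''(\partial_x^2u+\alpha(\partial_xu)^2)=0$ with $u(1,x)=\lc x$. Put
$\Par(\nu,h)=\log2+u(0,h)-\frac12\int_0^1s\,\xi''\alpha\,\dd s$. Let
$\dd X_s=\xi''\alpha\,\partial_xu\,\dd s+\sqrt{\xi''}\,\dd W_s$ with $X_0=h$, and put
$\Gamma(s)=\E\,\partial_xu(s,X_s)^2$. We use the following known facts.
\begin{enumerate}
\item[(P1)] $F^0(\beta,h)=\min_\nu\Par(\nu,h)$~\cite{Tal,Pan}. For odd $p$ with a deterministic field see
also~\cite{CM}, which allows a general single-spin law.
\item[(P2)] $0\le\partial_x^2u\le1$~\cite{AC}.
\item[(P3)] $\Gamma'(s)=\xi''(s)\,\E\,\partial_x^2u(s,X_s)^2$, and $\nu$ is a minimizer if and only if it is
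carried by the set of maximizers of $s\mapsto\int_0^s\xi''(t)(\Gamma(t)-t)\,\dd t$~\cite{JT}.
\end{enumerate}

Let $h_r\sim N(r,r)$. Given $|h_r|$, its sign has mean $\tanh|h_r|$; in particular
$\E\tanh^{2k-1}h_r=\E\tanh^{2k}h_r$. For real $p>2$ define
\[
\Phi_\beta(q)=\frac12\int_0^q\xi''(s)\bigl(\E\tanh^2h_{\xi'(s)}-s\bigr)\dd s .
\]
The equations $\Phi_\beta(q)=\Phi_\beta'(q)=0$ have a unique solution $(\beta_1,\mu)$ with $\beta_1>0$ and
$0<\mu<1$ \cite[Proposition~7.2 and Remark~7.16]{Pei}. The triple point is
$M=(\beta_1,j_M)$ with $j_M=\beta_1/2$. Put $\Lambda=\xi_{\beta_1}'(\mu)$ and
$\Omega=\xi_{\beta_1}''(\mu)=(p-1)\Lambda/\mu$. Then $\mu=\E\tanh h_\Lambda$. Define
\begin{gather*}
w=\E\sech^4h_\Lambda,\qquad v=\E\tanh^2h_\Lambda\sech^2h_\Lambda,\qquad B=w-v,\qquad\lambda=1-\Omega w,\\
S=\Lambda\mu,\qquad V=\Var(\lc h_\Lambda),\qquad U=\Var(h_\Lambda\tanh h_\Lambda),\qquad
\varphi_{xx}=V-\frac{p-1}pS .
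\end{gather*}
Nishimori's coefficients~\cite{N26}, in the form given in~\cite[Section~7.1]{Pei}, are
\begin{equation}\label{eq:A}
\beta_1^2A_{\rm SG}=\frac{(S/p)^2}{\varphi_{xx}},\qquad
\beta_1^2A_{\rm FM}=\frac Sp+\frac{\Lambda^2B}{1-\Omega B},\qquad
C_{\rm SG}-C_{\rm FM}=\beta_1^2(A_{\rm FM}-A_{\rm SG}).
\end{equation}
Finally put $\varphi_{\rm PM}(\beta)=\log2+\beta^2/4$ and
$\mathcal U(m,h,q)=\beta j_0m^p+\Par(\delta_q,h)-hm$.

\begin{proposition}[Known facts at the triple point]\label{prop:known}
Item \textup{(T1)} holds for real $p>2$, and the others for integer $p\ge3$.
\begin{enumerate}
\item[\textup{(T1)}] $\Phi_{\beta_1}<0$ on $(0,1]\setminus\{\mu\}$, and $\lambda,\varphi_{xx},B>0$.
\item[\textup{(T2)}] $F^0(\beta,0)=\varphi_{\rm PM}(\beta)$ for $\beta\le\beta_1$. For small $b\ge0$,
$F^0(\beta_1+b,0)$ agrees with a function analytic near $b=0$, and equals
$\varphi_{\rm PM}(\beta_1+b)-\frac12A_{\rm SG}b^2+O(b^3)$.
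\item[\textup{(T3)}] At $M$, $\mathcal U(m,\xi'(m),m)=\varphi_{\rm PM}(\beta_1)+\Phi_{\beta_1}(m)$ for
$m\in[0,1]$, and $(\mu,\Lambda,\mu)$ is a critical point of $\mathcal U$. There the Hessian $\mathsf H$ of
$\Par(\delta_q,h)$ in $(h,q)$ satisfies
\[
\mathsf H_{qq}=\tfrac\Omega2(\lambda+2\Omega v),\qquad\det\mathsf H=\tfrac\Omega2(\lambda B+2v).
\]
\item[\textup{(T4)}] If $\Omega B<1$, this critical point continues uniquely to $(\beta,j_0)$ near $M$. Its value
$\varphi_{\rm FM}(\beta,j_0)$ satisfies, at $M$,
\[
\partial_\beta\varphi_{\rm FM}=\beta_1/2,\qquad\partial_{j_0}\varphi_{\rm FM}=\beta_1\mu^p,\qquad
\partial_\beta^2\varphi_{\rm FM}=\tfrac12-A_{\rm FM}.
\]
\end{enumerate}
\end{proposition}

In~\cite{Pei}, (T1) is contained in Propositions~7.2 and~7.14, Lemma~7.6 and Remark~7.16. Item (T2) is
Remark~7.4, which rests on~\cite{Chen19}, together with Proposition~7.9. Items (T3) and (T4) are
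Lemmas~7.10, 7.11(a),(b) and~7.12. None of these uses the computer-assisted part of that paper.

\subsection{Main results}

\begin{theorem}[The sign for every real $p$]\label{thm:sign}
For every real $p>2$ one has $0<\Omega B<1$ and
\[
C_{\rm SG}-C_{\rm FM}=\frac{UV-S^2}{p\,\varphi_{xx}(1-\Omega B)}>0 .
\]
\end{theorem}

\begin{theorem}[The boundary curve]\label{thm:curve}
Let $p\ge3$ be an integer, and put
\[
K_+=\frac{A_{\rm FM}-A_{\rm SG}}{2\beta_1\mu^p},\qquad K_-=\frac{A_{\rm FM}}{2\beta_1\mu^p}.
\]
\begin{enumerate}
\item[\textup{(a)}] For every $\beta>0$ there is $j_c(\beta)\in(0,\infty)$ such that $\E\gibbs{|m|}\to0$ for
$0<j_0<j_c(\beta)$, and $\E\gibbs{\ind\{|m|>(2\beta j_0)^{-1/(p-2)}\}}\to1$ for $j_0>j_c(\beta)$.
\item[\textup{(b)}] For some $\varepsilon>0$, $j_c$ is analytic and strictly decreasing on
$[\beta_1-\varepsilon,\beta_1]$, and analytic and strictly increasing on $[\beta_1,\beta_1+\varepsilon]$.
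As $b\downarrow0$, $j_c(\beta_1\pm b)=j_M+K_\pm b^2+O(b^3)$.
\item[\textup{(c)}] Near $M$ there is an analytic function $m_*(\beta,j_0)$, equal to $\mu$ at $M$, such that
$\E\gibbs{\,\bigl||m|-m_*\bigr|\,}\to0$ whenever $j_0>j_c(\beta)$.
\item[\textup{(d)}] For small $\delta>0$ and $|\beta-\beta_1|\le\varepsilon$, the model with bias $j_M+\delta$ is
magnetized for $\beta\in(\beta_-,\beta_+)$ and unmagnetized for $\beta\notin[\beta_-,\beta_+]$, where
$\beta_\pm=\beta_1\pm(\delta/K_\pm)^{1/2}+O(\delta)$.
\end{enumerate}
\end{theorem}

\subsection{Proof of Theorem~\ref{thm:sign}}

By (T1), $0<\Omega B<\Omega w=1-\lambda<1$. Write $h=h_\Lambda$. Since $\E[\,h\mid|h|\,]=h\tanh h$, Gaussian
integration by parts gives
\begin{equation}\label{eq:cov}
\Cov(\lc h,\ h\tanh h)=\Cov(\lc h,\ h)=\Lambda\,\E\tanh h=S .
\end{equation}
For the same reason $\E h\tanh h=\Lambda$, and hence $U=\Lambda-\E h^2\sech^2h$. We evaluate the last term as in
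the proof of~\cite[Proposition~7.14]{Pei}. For $g=\sech^2$, two integrations by parts give
$\E h^2g=\Lambda\E g+\Lambda^2\E(g''+2g'+g)$. With $t=\tanh h$,
\[
\E(g''+2g'+g)=\E(-1-4t+7t^2+4t^3-6t^4)=-\E(1-3t^2+2t^4)=-B .
\]
Since $\E g=1-\mu$, we obtain $U=S+\Lambda^2B$.

Put $D_1=pS-(p-1)U=S(1-\Omega B)$ and $D_2=pV-(p-1)S=p\,\varphi_{xx}$. Both are positive, and~\eqref{eq:A} becomes
\[
\beta_1^2A_{\rm FM}=\frac Sp+\frac{S(U-S)}{D_1}=\frac{SU}{pD_1},\qquad\beta_1^2A_{\rm SG}=\frac{S^2}{pD_2}.
\]
As $UD_2-SD_1=p(UV-S^2)$, the difference is $S(UV-S^2)/(D_1D_2)$, which is the stated formula.

By~\eqref{eq:cov} and Cauchy--Schwarz, $UV\ge S^2$. Equality would make $x\tanh x$ an affine function of $\lc x$ on
the whole line. Both functions vanish at $0$, and their ratio tends to $2$ at $0$ and to $1$ at infinity. So the
inequality is strict.\qed

\subsection{A variational formula for the magnetization}

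For $m\in[-1,1]$ put
\[
G_\beta(m)=\inf_h\{F^0(\beta,h)-hm\},\qquad I(m)=\beta j_0m^p+G_\beta(m).
\]
We have $|h|\le F^0(\beta,h)\le|h|+\varphi_{\rm PM}(\beta)$. So $G_\beta$ is finite, even, concave and upper
semicontinuous, hence continuous, and $G_\beta(0)=F^0(\beta,0)$. Since $F^0$ is locally Lipschitz in $\beta$
uniformly in $h$, the function $I$ is jointly continuous in $(\beta,j_0,m)$.

Using the minimizer at $h$ as a trial at $h\pm y$, (P1) and (P2) give
\[
F^0(\beta,h+y)+F^0(\beta,h-y)-2F^0(\beta,h)\le y^2 .
\]
Thus the convex function $F^0(\beta,\cdot)$ is differentiable. Taking $h=0$ and $y=m$ gives
\begin{equation}\label{eq:quad}
I(m)\le I(0)+\beta j_0m^p-m^2/2 .
\end{equation}
The next lemma is of a known type; see~\cite{Chen14} and the work of Chen and Issa discussed
in~\cite[Remark~7.16]{Pei}.

\begin{lemma}\label{lem:var}
$N^{-1}\E\log Z_N\to\max I$, and $\E\gibbs{\ind\{m\in C\}}\to0$ for every closed set $C$ that contains no
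maximizer of $I$.
\end{lemma}

\begin{proof}
Let $Z_{N,C}$ be the partition function restricted to $m\in C$. By Gaussian concentration,
$N^{-1}\log Z_{N,C}$ has variance $O(1/N)$. On a short interval around $m_0$, insert the factor
$e^{hN(m-m_0)}$, where $h$ nearly attains the infimum defining $G_\beta(m_0)$, and drop the restriction. This
bounds the free energy of the interval by $I(m_0)$ plus an arbitrarily small error. A finite cover gives
\begin{equation}\label{eq:upper}
\limsup_NN^{-1}\E\log Z_{N,C}\le\max_CI .
\end{equation}

For the lower bound let $|m_0|<1$, and choose $h$ with $\partial_hF^0(\beta,h)=m_0$. The same argument
proves~\eqref{eq:upper} for the centred model in the field $h$, with $hm+G_\beta(m)$ in place of $I$. By
differentiability this function is less than $F^0(\beta,h)$ for $m\ne m_0$. So every neighbourhood of $m_0$
carries the full free energy $F^0(\beta,h)$ of that model. Replacing $hNm$ by $N\beta j_0m^p$ on a small
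neighbourhood gives $\liminf_NN^{-1}\E\log Z_N\ge I(m_0)$. This proves the first claim, since $I$ is continuous.
The second follows from~\eqref{eq:upper} and concentration.
\end{proof}

\subsection{The ferromagnetic side}

Trial measures bound $I$ only from above. To locate the boundary we need its exact value near $\mu$. We perturb a
strict optimality condition, as Pei does on the spin-glass side, following Aronow and
Lopatto~\cite[Lemma~7.7]{Pei}.

\begin{proposition}[Replica symmetry near the triple point]\label{prop:RS}
For $(\beta,h)$ near $(\beta_1,\Lambda)$ there is an analytic function $q(\beta,h)$, with
$q(\beta_1,\Lambda)=\mu$, such that $F^0(\beta,h)=\Par(\delta_{q(\beta,h)},h)$.
\end{proposition}

\begin{proof}
For $\nu=\delta_q$ we have $X_q\sim N(h,\xi'(q))$, and $\partial_xu(s,\cdot)=\tanh$ for $s\ge q$. Also
$\partial_q\Par(\delta_q,h)=\frac12\xi''(q)(q-\Gamma(q))$. By (T3) and $\mathsf H_{qq}>0$, the implicit function
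theorem gives an analytic solution $q=q(\beta,h)$ of $\Gamma(q)=q$. At $(\beta_1,\Lambda)$ we have
$\Gamma'(q)=\Omega w=1-\lambda$. So $\Gamma'(q)<1$ at nearby parameters. By (P3) it suffices to show that
\[
\Psi(s):=\frac12\int_q^s\xi''(t)(\Gamma(t)-t)\,\dd t\le0\qquad(0\le s\le1).
\]

\emph{Below $q$.} Here $\alpha=0$, so $\partial_x^2u(s,X_s)$ is a martingale. As $\xi''$ increases, $\Gamma'$ is
nondecreasing on $[0,q]$, and hence less than $1$ there. Therefore $\Gamma(s)>s$ and $\Psi(s)<0$ for $s<q$.

\emph{Above $q$.} In the time $r=\xi'(s)$ the diffusion is $\dd X=\tanh X\,\dd r+\dd W$. So $\Gamma$ and $\Gamma'$
are jointly continuous in $(\beta,h,s)$. There is thus $\eta>0$ such that $\Gamma'<1$, and hence $\Psi\le0$, on
$[q,\mu+\eta]$ at all nearby parameters.

Started from $0$ at time $0$, this diffusion has the law $\frac12N(r,r)+\frac12N(-r,r)$ at time $r$. Its drift is
odd, so $|X|$ is a Markov process. At $(\beta_1,\Lambda)$, $|X_\mu|$ has the law of $|h_\Lambda|$, and it follows
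that $|X_s|$ has the law of $|h_{\xi'(s)}|$ for all $s\ge\mu$. Hence $\Psi=\Phi_{\beta_1}$ on $[\mu,1]$ at
$(\beta_1,\Lambda)$. By (T1) this is strictly negative on $[\mu+\eta,1]$, and by continuity $\Psi$ stays negative
there at nearby parameters.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:curve}}

\paragraph{The critical bias.} Put
\[
j_c(\beta)=\inf_{0<m\le1}\frac{G_\beta(0)-G_\beta(m)}{\beta m^p}.
\]
It is finite, and at least $1/(2\beta)$ by~\eqref{eq:quad}. Note that $I(m)\le I(|m|)$. If $j_0<j_c$, then $0$ is
the only maximizer of $I$. If $j_0>j_c$, then $\max I>I(0)$, and by~\eqref{eq:quad} every maximizer satisfies
$2\beta j_0|m|^{p-2}>1$. Lemma~\ref{lem:var} gives (a).

\paragraph{The maximum near $\mu$.} By Proposition~\ref{prop:RS} and (T3), $F^0$ is analytic near
$(\beta_1,\Lambda)$. At that point $\partial_hF^0=\mu$ and $\partial_h^2F^0=\det\mathsf H/\mathsf H_{qq}>0$. So the
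Legendre transform $G_\beta(m)$ is analytic near $(\beta_1,\mu)$. At $M$ we get $I'(\mu)=0$ and
\[
I''(\mu)=\Omega-\frac{\lambda+2\Omega v}{\lambda B+2v}=-\frac{\lambda(1-\Omega B)}{\lambda B+2v}<0,
\]
by Theorem~\ref{thm:sign}. Hence there is an open interval $\mathcal J\ni\mu$ on which, for $(\beta,j_0)$ near $M$,
the function $I$ has a unique maximizer $m_*$, analytic in $(\beta,j_0)$. Let $h_*$ solve $\partial_hF^0=m_*$. Then
$(m_*,h_*,q(\beta,h_*))$ is the critical point of (T4). Thus $I(m_*)=\varphi_{\rm FM}(\beta,j_0)$, and this
function is analytic.

\paragraph{No other maximum.} By~\eqref{eq:quad} there is $m_0>0$ such that $I(m)<I(0)$ for $0<m\le m_0$ at all
parameters near $M$. By (P1) and (T1)--(T3), at $M$ we have $I(m)\le I(0)+\Phi_{\beta_1}(m)<I(0)$ on the compact set
$[m_0,1]\setminus\mathcal J$. This persists near $M$. For even $p$ the function $I$ is even, and for odd $p$
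negative $m$ are excluded by~\eqref{eq:quad}. So near $M$ every maximizer has $|m|\in\{0,m_*\}$, and $j_0>j_c(\beta)$
if and only if $\varphi_{\rm FM}(\beta,j_0)>F^0(\beta,0)$. With Lemma~\ref{lem:var} this proves (c).

\paragraph{The curve.} Put $\beta=\beta_1\pm b$ with $b\ge0$, and $j_0=j_M+\delta$. By (T2) and (T4), for each sign
$\varphi_{\rm FM}-F^0(\beta,0)$ is the restriction of a function analytic in $(b,\delta)$, with expansion
\[
\beta_1\mu^p\,(\delta-K_\pm b^2)+O(b^3+b|\delta|+\delta^2).
\]
The analytic implicit function theorem gives the analyticity and the expansion in (b). By
Theorem~\ref{thm:sign} and $A_{\rm SG}>0$ we have $K_->K_+>0$, which gives strict monotonicity on both sides.
Solving $K_\pm b^2+O(b^3)=\delta$ for $b$ gives (d).\qed

\section{Discussion}\label{sec:disc}

\paragraph{What general arguments can prove.} The graphs of Theorem~\ref{thm:lat} are planar and periodic, have
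bounded degree and carry iid couplings. All gauge identities hold on them. No argument that uses only these
properties can show that, below the Nishimori line, order is monotone in the temperature or in the density of
antiferromagnetic bonds. Nor can it bound the number of transitions.

\paragraph{Open problems.}
\begin{itemize}
\item \emph{Above the Nishimori line.} Our switches need $q_L>b_L$, which fails for $\beta\le\beta_N(\rho)$. Can order
appear and disappear repeatedly on the high-temperature side?
\item \emph{Degree four.} We have not optimized the bound $10^{-4}$. For which $\bar\rho$ does
Theorem~\ref{thm:lat} hold with $\Delta=4$?
\item \emph{The whole $p$-spin boundary.} Is $j_c$ increasing on all of $[\beta_1,\infty)$? Our proof uses the
replica-symmetric and one-step solutions, which are both expected to fail at low temperature~\cite{N26}.
\end{itemize}

\end{document}
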